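\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Adv}{\mathit{Adv}}
\newcommand{\CP}{\mathit{CP}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{Communication Pattern Models: A One-Round Proof of the
Reflection Theorem, with Corrected Preconditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vel\'azquez, Casta\~neda, and Rosenblueth introduced communication pattern
models in 2021. Their main theorem says that updating with these models
reproduces the configurations of the full-information protocol, and the
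indistinguishability between them, under every dynamic-network adversary.
Its proof passes through executions and rests on two lemmas stated without
proof. We give a short, complete proof that uses neither lemma, only one
identity about a single round. Graphs that differ only in loops are
identified throughout. For oblivious adversaries, we prove the theorem as
stated, with the trivial preconditions chosen by its authors. For arbitrary
adversaries, we prove it after correcting the preconditions, so that local
states are described by atomic propositions. A correction is unavoidable:
we exhibit an adversary that no sequence of communication pattern models
reflects if preconditions are epistemic formulas over the inputs alone.
\end{abstract}

\section{Introduction}

The knowledge of the agents in a distributed system can be computed in two
ways. One can run a protocol and compare local states, or one can update an
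epistemic model once per round. The main theorem of Vel\'azquez,
Casta\~neda, and Rosenblueth~\cite[Theorem~1]{vcr} says that the two
computations agree when the updates are their \emph{communication pattern
models}. In their terminology, these models \emph{reflect} the adversary.
Our objective is a simpler proof of this theorem.

\paragraph{Context.}
The study of distributed systems through knowledge goes back to Halpern and
Moses~\cite{hm}. Goubault, Ledent, and Rajsbaum~\cite{glr} described
communication by the action models of dynamic epistemic logic~\cite{bms}.
Communication pattern models extend action models by recording whom each
agent hears, so that the contents of messages need not be listed.

The proof in~\cite{vcr} involves three kinds of objects: worlds, executions,
and configurations. One lemma matches executions with configurations, and
another matches worlds with executions; both proofs are omitted. An
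induction then shows that the composite map respects indistinguishability.

\paragraph{Contributions.}
We prove the theorem by matching worlds with configurations directly. One
identity (Lemma~\ref{lem:round}) supplies both the bijection and the
agreement of the relations. No earlier result is used. We identify
communication graphs that differ only in loops.

For oblivious adversaries, where~\cite{vcr} sets all preconditions to
$\top$, we prove the original statement. For arbitrary adversaries, the
statement as printed is false, because the formulas meant to say ``agent
$a$ has local state $v$'' do not say so (Appendix~\ref{app:views}). We give
these formulas their intended meaning by making them atomic propositions,
following the history-based semantics of~\cite{cdrv-tark}, and we fix a
misprint in the way they are combined. We then obtain the original
conclusion for \emph{every} adversary (Theorem~\ref{thm:main}). The rest of
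the pattern models, and the rules that produce worlds and relations, are
unchanged.

We also show that no other choice of pattern models rescues the general
statement if preconditions are epistemic formulas over the input atoms only
(Theorem~\ref{thm:no}). This result justifies the correction and is not
part of the proof.

\paragraph{Structure of this paper.}
Section~2 outlines the argument and Section~3 fixes the computational model.
Section~4 gives the construction and the proof. Section~5 shows that a
correction is necessary. Section~6 discusses earlier work, and Section~7
concludes.

\section{An Overview of Our Proof}

\paragraph{The issue.}
After $r$ rounds, a world is a nested pair of depth $r$, and a configuration
is a tuple of local states, each nested to depth $r$. Comparing them by way
of executions means keeping track of entire histories on both sides. Yet
neither the update nor the protocol looks inside a local state.

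\paragraph{A glimpse of our solution.}
Regard a configuration $C$ as a function on the set of agents. In a round
with communication graph $G$, each agent receives the \emph{restriction} of
$C$ to its in-neighborhood. Two restrictions are equal when they have the
same domain and the same values, and these are exactly the two conditions
that the update imposes. Moreover, the domains of all the restrictions give
back $G$, and their union gives back $C$. The next configuration is thus
another name for the pair $(C,G)$, which is the world that the update
creates.

\section{Distributed-computing models}

We recall the setting of~\cite{vcr}. Fix a set $\Ag$ of $n\geq 2$ agents and
a finite non-empty input space $\In$.

\paragraph{Adversaries.}
A \emph{communication graph} $G$ is a directed graph on $\Ag$, where an edge
$(b,a)$ means that $a$ hears $b$. We write $N_G(a)$ for the in-neighborhood
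of $a$. An agent always keeps its own state, so loops carry no information,
and we normalize every graph to have all of them: $a\in N_G(a)$.\footnote{Adding
$a$ to its own neighborhood in loopless graphs changes neither the protocol
nor the product. Some convention is needed, since two graphs differing only
in a loop would give two worlds for one configuration. Ours is the one made
explicit in~\cite{cdrv-jpl}.}
An \emph{adversary} $\Adv$ is a non-empty set of infinite sequences of
communication graphs. Its \emph{prefixes} are the finite initial segments of
these sequences. It is \emph{oblivious} if its prefixes are exactly the
finite sequences over some set $X$ of graphs.

\paragraph{The protocol.}
A \emph{configuration} is a function $C$ assigning a local state to each
agent. An \emph{input vector} is a configuration $I:\Ag\to\In$. A round of
the \emph{full-information protocol} with graph $G$ turns $C$ into the
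configuration $C*G$ given by
\[
  (C*G)(a)=C|_{N_G(a)} .
\]
In~\cite{vcr}, this restriction is written as an $n$-tuple, with $\bot$ in
the positions where it is undefined.

\paragraph{Executions and configurations.}
An \emph{$r$-execution} is a pair $(I,S)$, where $I$ is an input vector and
$S=[G_1,\dots,G_r]$ is a prefix of $\Adv$. It \emph{ends} at
$(\cdots(I*G_1)\cdots)*G_r$. Let $\cC^r$ be the set of configurations at
which some $r$-execution ends. Let $\cC^r_G\subseteq\cC^r$ be the set of
those at which some $r$-execution $(I,S)$ ends such that $S\cdot G$ is also
a prefix. Let $\CP^{r+1}$ be the set of last graphs of prefixes of length
$r+1$. By these definitions,
\begin{equation}\label{eq:next}
  \cC^{r+1}=\{\,C*G \mid G\in\CP^{r+1},\ C\in\cC^r_G\,\}.
\end{equation}

\paragraph{The initial epistemic model.}
An \emph{epistemic model} $M=(W,\sim,L)$ consists of a finite set of worlds,
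an equivalence relation $\sim_a$ on $W$ for each agent $a$, and a set $L(w)$
of true atoms for each world $w$. The language $\mathcal{L}_K$ is built from
atoms with Boolean connectives and operators $K_a$. The formula $K_a\psi$
holds at $w$ if $\psi$ holds at every $w'\sim_a w$. The worlds of the
initial model $M^0$ are the input vectors, with $I\sim_a I'$ if and only if
$I(a)=I'(a)$, and with $L(I)=\{\inp_{a,I(a)}\mid a\in\Ag\}$. We call the
$\inp_{a,v}$ \emph{input atoms}.

\section{Communication pattern models}

\subsection{The models and their product}

\begin{definition}[Communication pattern model and product~\cite{vcr}]
\label{def:product}
A \emph{communication pattern model} $\cP=(\CP,R,\Pre,\overline N)$ consists
of a finite non-empty set $\CP$ of patterns, an equivalence relation $R_a$
on $\CP$ for each agent $a$, preconditions $\Pre(e)\in\mathcal{L}_K$, and
sets $\overline N(e,a)\subseteq\Ag$, for $e\in\CP$. The \emph{product}
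$M\odot\cP$ is the following epistemic model.
\begin{itemize}
\item Its worlds are the pairs $(w,e)\in W\times\CP$ with
  $M,w\models\Pre(e)$.
\item $(w,e)\sim_a(w',e')$ if and only if $w\sim_a w'$, $e\,R_a\,e'$,
  $\overline N(e,a)=\overline N(e',a)$, and $w\sim_b w'$ for all
  $b\in\overline N(e,a)$.
\item The label of $(w,e)$ is $L(w)$.
\end{itemize}
\end{definition}

Given $\cP^1,\cP^2,\dots$, let $M^r=M^0\odot\cP^1\odot\dots\odot\cP^r$, and
let $W^r$ be its set of worlds.

\begin{definition}[Reflection~\cite{vcr}]
The sequence $\cP^1,\cP^2,\dots$ \emph{reflects} $\Adv$ if, for every
$r\geq1$, there is a bijection $f:W^r\to\cC^r$ such that
\begin{equation}\label{eq:reflect}
  w\sim_a w' \iff f(w)(a)=f(w')(a)
  \qquad\text{for all } w,w'\in W^r \text{ and } a\in\Ag .
\end{equation}
\end{definition}

\subsection{The construction for arbitrary adversaries}\label{sec:build}

As in~\cite{vcr}, the patterns of $\cP^r$ are the graphs in $\CP^r$, with
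$\overline N(G,a)=N_G(a)$, and with $G\,R_a\,G'$ if and only if
$N_G(a)=N_{G'}(a)$. Since $a\in N_G(a)$, the four conditions in the product
reduce to two:
\begin{equation}\label{eq:product}
  (w,G)\sim_a(w',G') \iff
  N_G(a)=N_{G'}(a) \text{ and } w\sim_b w' \text{ for all } b\in N_G(a).
\end{equation}
Whatever the preconditions, each world has an associated configuration,
given by
\[
  f(I)=I,\qquad f(w,G)=f(w)*G .
\]
The precondition of a graph lists the configurations after which the graph
may occur:\footnote{In \cite[Subsection~5.2]{vcr}, the inner connective is
printed as a disjunction, and one index serves for both the agent and the
round. We follow Subsection~4.3 of that paper, where a world is identified
by a conjunction over the agents.}
\begin{equation}\label{eq:pre}
  \Pre^{r+1}(G)=\bigvee_{C\in\cC^r_G}\ \bigwedge_{a\in\Ag}\varphi_r(a,C(a)).
\end{equation}
Here $\varphi_r(a,v)$ is meant to say that $a$ has local state, or
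\emph{view}, $v$ after $r$ rounds:
\begin{equation}\label{eq:view}
  M^r,w\models\varphi_r(a,v) \iff f(w)(a)=v .
\end{equation}

\paragraph{View atoms.}
The formulas proposed in~\cite{vcr} do not satisfy~\eqref{eq:view} in
general, so we replace them. We keep $\varphi_0(a,v)=\inp_{a,v}$. For
$r\geq1$, we take $\varphi_r(a,v)$ to be a new atom, and the $r$-th product
adds the $n$ atoms $\varphi_r(a,f(w)(a))$ to the label of each world $w$ it
creates. Then~\eqref{eq:view} holds by definition. This labeling rule does
not depend on the adversary, and each $M^r$ uses finitely many atoms. The
relations are still computed by~\eqref{eq:product} alone.

\paragraph{The oblivious case.}
If $\Adv$ is oblivious with set of graphs $X$, then $\CP^{r+1}=X$ and
$\cC^r_G=\cC^r$ for all $r\geq0$ and $G\in X$. In this case we may follow
\cite{vcr} and take every precondition to be $\top$, adding no atoms.

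\subsection{The product reflects the adversary}

\begin{theorem}[Main result]\label{thm:main}
Let $\Adv$ be an adversary, with loops normalized as in Section~3, and let
$\cP^1,\cP^2,\dots$ be built as in Subsection~\ref{sec:build}. This sequence
reflects $\Adv$ in both of the following cases:
\begin{enumerate}
\item[(a)] $\Adv$ is oblivious, the preconditions are $\top$, and no atoms
  are added;
\item[(b)] $\Adv$ is arbitrary, and the preconditions are~\eqref{eq:pre},
  with view atoms.
\end{enumerate}
\end{theorem}

We first state the identity for one round, and then iterate it.

\begin{lemma}[One round]\label{lem:round}
For all configurations $C,C'$, graphs $G,G'$, and agents $a$,
\[
  (C*G)(a)=(C'*G')(a) \iff
  N_G(a)=N_{G'}(a) \text{ and } C(b)=C'(b) \text{ for all } b\in N_G(a).
\]
In particular, the map $(C,G)\mapsto C*G$ is injective.
\end{lemma}

\begin{proof}
Two functions are equal exactly when they have the same domain and the same
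values. If the right-hand side holds for every $a$, then $G=G'$, and $C=C'$
because $a\in N_G(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $r$ that $f$ is a bijection $W^r\to\cC^r$
satisfying~\eqref{eq:reflect}. For $r=0$, this is the definition of $M^0$.

Assume it for $r$, and name each world of $M^r$ by its configuration. The
precondition of $G\in\CP^{r+1}$ holds exactly on $\cC^r_G$: in case~(a)
because $\cC^r_G=\cC^r$, and in case~(b) because, by~\eqref{eq:view}, the
disjunct of~\eqref{eq:pre} indexed by $C$ holds at $C$ and nowhere else.
Hence
\[
  W^{r+1}=\{\,(C,G)\mid G\in\CP^{r+1},\ C\in\cC^r_G\,\},
\]
and $f$ sends $(C,G)$ to $C*G$. This map has image $\cC^{r+1}$
by~\eqref{eq:next} and is injective by Lemma~\ref{lem:round}. Finally,
$C\sim_b C'$ means $C(b)=C'(b)$, so~\eqref{eq:product} and
Lemma~\ref{lem:round} have the same right-hand side. Their left-hand sides
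are therefore equivalent, which is~\eqref{eq:reflect} for $r+1$.
\end{proof}

Case~(b) uses the view atoms only through~\eqref{eq:view}. The same proof
thus applies, with no atoms added, whenever formulas over the input atoms
satisfy~\eqref{eq:view}.

\begin{corollary}[Constant space~\cite{vcr}]
An oblivious adversary with set of graphs $X$ is reflected by repeating one
communication pattern model with $|X|$ patterns, under the product of
Definition~\ref{def:product}.
\end{corollary}

\begin{proof}
In case~(a) of Theorem~\ref{thm:main}, $\cP^r$ does not depend on $r$.
\end{proof}

\section{Input atoms do not suffice}

Once the inputs are common knowledge, a formula about them cannot detect
which graphs occur afterwards. An adversary, however, may base its choices
on those graphs.

\begin{theorem}[A correction is necessary]\label{thm:no}
For every $n\geq2$ and every finite non-empty $\In$, there is an adversary
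that is not reflected by any sequence of communication pattern models whose
preconditions are $\mathcal{L}_K$-formulas over the input atoms, under the
product of Definition~\ref{def:product}.
\end{theorem}

\begin{proof}
Let $U$ be the complete graph, let $Z$ be the graph with loops only, and let
\[
  \Adv=\{\,U^tZ^\omega\mid t\geq1\,\},\qquad q=|\In|^n .
\]
For $r\geq1$, there are $r$ prefixes of length $r$. By repeated use of
Lemma~\ref{lem:round}, distinct $r$-executions end at distinct
configurations, so $|\cC^r|=qr$.

Suppose that some sequence as in the statement reflects $\Adv$. Since
$(I*U)(a)=I$, every relation $\sim_a$ of $M^1$ is the identity. For
$u\in W^1$ and $r\geq1$, let $D_r(u)$ be the set of worlds of $M^r$ of the
form $(\cdots(u,e_2),\dots,e_r)$, and let $d_r(u)=|D_r(u)|$. Then
\begin{equation}\label{eq:count}
  \sum_{u\in W^1}d_r(u)=qr .
\end{equation}

All worlds in $D_r(u)$ have the label $L(u)$. Also, $D_r(u)$ is closed under
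each $\sim_a$, because $(w,e)\sim_a(w',e')$ implies $w\sim_a w'$. By
induction on formulas, every formula has a constant truth value on $D_r(u)$:
if $\psi$ does, then closure and reflexivity give $K_a\psi$ that same value.
So each pattern applies to all of $D_r(u)$ or to none of it, and
$d_{r+1}(u)$ is a non-negative integer multiple of $d_r(u)$.

Consequently, $d_r(u)$ can decrease only by dropping to $0$, where it stays.
As $W^1$ is finite, from some round on none of these numbers decreases. From
that round on, \eqref{eq:count} shows that each grows by at most $q$ per
round. But a number that grows at least doubles, so one that exceeds $q$
never grows again. All the sequences $(d_r(u))_{r\geq1}$ are therefore
bounded, contradicting~\eqref{eq:count}.
\end{proof}

\section{Related work}

The construction, the notion of reflection, and the statement being proved
are due to Vel\'azquez, Casta\~neda, and Rosenblueth~\cite{vcr}. Our map $f$
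is their composite map, and the induction on rounds is also theirs. Unlike
them, we do not factor $f$ through executions. This removes their Lemmas~1
and~2, while equality of restrictions replaces their entry-by-entry
comparison of local states. Their Lemma~2, which matches worlds with
executions, is the step that fails for the printed preconditions. Their work
was later extended in an article~\cite{cdrv-cj} and a thesis~\cite{thesis},
whose full texts we have not consulted. Our comparison and counterexamples
concern~\cite{vcr} only.

Baltag and Smets~\cite{bs} had earlier studied updates in which agents read
all the information of other agents. Casta\~neda, van Ditmarsch,
Rosenblueth, and Vel\'azquez~\cite{cdrv-jpl} use reflexive graphs and the
two-condition form~\eqref{eq:product}, for patterns without preconditions.
Closest to our argument is their history-based
semantics~\cite[Section~5]{cdrv-tark}, under which interpreted systems are
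closed under update by such patterns. The idea of recording views in atoms
comes from there, and that closure property is a counterpart of our
inductive step. We use such atoms to make preconditions work for arbitrary
adversaries.

Goubault, Lazi\'c, Ledent, and Rajsbaum~\cite{gllr} prove a correspondence
between views and epistemic relations for a two-agent model, by induction on
executions. Knight, Lehnherr, and Rajsbaum~\cite[Lemma~6]{klr} state one for
randomized executions under oblivious adversaries, and refer to the
literature for its proof. The principle of describing one round and then
iterating it is developed categorically, for oblivious communication, by
Goubault et al.~\cite{ghklr}.

Finally, the obstruction behind Theorem~\ref{thm:no} is a familiar one:
preconditions cannot separate bisimilar worlds. It appears as bisimulation
invariance in the representation theorem of van Benthem, Gerbrandy, Hoshi,
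and Pacuit~\cite{bghp}. We add a counting argument because reflection allows
any bijection, including one that ignores labels and histories.

\section{Concluding Remarks}

The product forms the pair $(C,G)$ and the protocol forms the configuration
$C*G$. Each determines the other, and each agent draws the same distinctions
on both. The adversary matters only in deciding which pairs are formed. For
oblivious adversaries, trivial preconditions make this decision correctly.
For arbitrary adversaries, preconditions over view atoms do, whereas
epistemic preconditions over the inputs alone cannot always do so.

\appendix

\section{The original view formulas}\label{app:views}

We show directly where the printed construction fails. Write $\psi_r$ for
the formulas called $\varphi_r$ in~\cite[Appendix~A]{vcr}. There,
$\psi_0(a,v)=\inp_{a,v}$, and $\psi_{r+1}(a,v)$ has one conjunct for each
agent $b$. This conjunct is $K_a\psi_r(b,v(b))$ if $v(b)\neq\bot$. Otherwise
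it is $\bigwedge_{v'}\neg K_a\psi_r(b,v')$, where $v'$ ranges over the
possible views of $b$ after $r$ rounds. Thus statements of past ignorance
are evaluated in the present model, where they may have become false.

Take two agents $a,b$ and the adversary $\{ZU^\omega\}$, with $Z$ and $U$ as
in Section~5. With inputs $x$ and $y$, the views after one round are
$[x,\bot]$ and $[\bot,y]$. After two rounds, both agents have the view
$v=[[x,\bot],[\bot,y]]$, and
\[
  \psi_2(a,v)=K_a\psi_1(a,[x,\bot])\ \wedge\ K_a\psi_1(b,[\bot,y]).
\]
By reflexivity, the first conjunct implies $\neg K_a\inp_{b,y}$. The second
implies $K_aK_b\inp_{b,y}$, and hence $K_a\inp_{b,y}$. So $\psi_2(a,v)$ is
unsatisfiable, and by symmetry so is $\psi_2(b,v)$. This holds for all $x$
and $y$. The third-round precondition is therefore unsatisfiable, whether
the agents' formulas are joined by conjunction or by disjunction. Hence
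$W^3$ is empty, although $\cC^3$ is not.

\end{document}
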